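# A sharp efficiency bound for Pareto tail plots without moment restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klar's Pareto tail plot averages a bounded function of the ratio of two exceedances of a threshold. We determine how much can be gained by using another fixed bounded function. Our criterion is the asymptotic efficiency relative to the Hill estimator under an exact Pareto tail, in the worst case over all tail indices. For Klar's plot this efficiency is $3/4$. Its supremum over all bounded functions is $9/\pi^2$, which is approached by explicit plots but not attained. If the function may also involve the threshold, the supremum is given by an explicit integral and is about $0.982$. With the ratios of three exceedances it is below $0.979$, and with the ratios of four it equals $1$.

**Keywords:** Pareto distribution, tail index, $U$-statistic, asymptotic relative efficiency, Hill estimator, maximin bound.

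## 1 Introduction

The standard model for large losses is the Pareto distribution
$$F(x;\alpha)=1-(x_m/x)^\alpha,\qquad x\ge x_m>0,$$
with tail index $\alpha>0$. A graphical check of this model should also work for $\alpha\le1$, where the mean is infinite. For this purpose, Klar (2024) introduced the function
$$t(u)=\mathbb E\left[\frac{|X_1-X_2|}{X_1+X_2}\,\Big|\,\min\{X_1,X_2\}\ge u\right],\tag{1}$$
where $X_1,X_2$ are independent and identically distributed (iid). It is constant under a Pareto law, and its level determines $\alpha$. The flatness of the empirical plot thus checks the model, and its height estimates the tail index.

The benchmark for estimation is the maximum likelihood estimator of Hill (1975), whose underlying functional requires a logarithmic moment. We ask how much precision a plot of type (1) must give up against it. The integrand in (1) equals $\tanh(y/2)$ with $y=|\log(X_1/X_2)|$, and any other bounded kernel $k(y)$ could replace it. The kernel is chosen before $\alpha$ is known. We therefore judge it by its *guarantee*, the infimum over $\alpha>0$ of its asymptotic efficiency relative to the Hill estimator. Throughout, the kernel is fixed and the efficiency is computed under an exact Pareto tail.

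We show that (1) has guarantee $3/4$, and that the supremum over all bounded kernels is $9/\pi^2$. We also treat kernels of $m$ exceedances. These may depend on the ratios $X_i/X_j$ alone (*ratio plots*) or on the ratios $X_i/u$ (*anchored plots*). Table 1 collects the results.

| degree $m$ | ratio plots | anchored plots |
|---|---|---|
| 1 | none | $6/\pi^2\approx0.608$ |
| 2 | $9/\pi^2\approx0.912$ | $1/\rho\approx0.982$ |
| 3 | between $0.974$ and $0.979$ | $1$ |
| $\ge4$ | $1$ | $1$ |

*Table 1: Supremum of the guarantee over all bounded kernels. The constant $\rho$ is defined in (10).*

Several subclasses have been studied. Anchored plots of degree one are close to the residual estimators of Segers (2001). They include the bounded power transforms of Finkelstein et al. (2006) and Beran et al. (2014). The variance factor $\pi^2/6$ already arises as a limiting case of the power mean estimators of Gomes and Martins (2001) and Segers (2001). Paulauskas (2003) averaged the ratio of the two largest observations over disjoint blocks, and Paulauskas and Vaičiulis (2011) asked which functions of this ratio work best. Brazauskas and Serfling (2000) obtained high efficiencies from medians, rather than means, over subsamples. Oorschot et al. (2023) studied $U$-statistics of growing degree. We know of no earlier bound, other than the Cramér–Rao bound, on the guarantee of all bounded kernels of a given degree.

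Section 2 states the bound for pairs and compares (1) with it. Section 3 presents the principle behind the bound, an averaging over scales. Section 4 treats other degrees, unbounded kernels and bounded ranges of $\alpha$. Section 5 discusses the scope of the results. The longer proofs are in the appendices.

## 2 An efficiency bound for pairs

Let $k:(0,\infty)^d\to\mathbb R$ be bounded, symmetric and measurable. Let $X_{(1)}\le\dots\le X_{(m)}$ be the order statistics of iid positive variables $X_1,\dots,X_m$ with a continuous distribution. The anchored plot of degree $m=d$ is
$$t_k(u)=\mathbb E\left[k\Big(\log\frac{X_1}{u},\dots,\log\frac{X_m}{u}\Big)\,\Big|\,X_{(1)}\ge u\right],$$
and the ratio plot of degree $m=d+1$ is
$$t_k(u)=\mathbb E\left[k\Big(\log\frac{X_{(2)}}{X_{(1)}},\dots,\log\frac{X_{(m)}}{X_{(1)}}\Big)\,\Big|\,X_{(1)}\ge u\right].$$
Since $k$ is bounded, no moments are needed.

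Let $Y_1,Y_2,\dots$ be iid standard exponential variables, and put $Y=(Y_1,\dots,Y_d)$. Under $F(\cdot;\alpha)$, both plots are constant for $u\ge x_m$, with level $\theta(\alpha)=\mathbb E\,k(Y/\alpha)$. The empirical plot $\hat t_k(u)$ is the corresponding $U$-statistic of the $N$ exceedances of $u$. By Hoeffding (1948), $\sqrt N(\hat t_k(u)-\theta(\alpha))$ is asymptotically normal, with variance $\sigma^2(\alpha)$, say.

Inverting $\theta$ locally gives an estimator of $\alpha$ with asymptotic variance $\sigma^2(\alpha)/\theta'(\alpha)^2$. The Hill estimator has asymptotic variance $\alpha^2$, so we define
$$\operatorname{eff}(\alpha)=\frac{\alpha^2\theta'(\alpha)^2}{\sigma^2(\alpha)},\tag{2}$$
with $\operatorname{eff}(\alpha)=0$ if $\theta'(\alpha)=0$. The guarantee is $\inf_{\alpha>0}\operatorname{eff}(\alpha)$.

**Theorem 1.** *Consider ratio plots of degree two.*

*a) For every bounded measurable kernel there is an $\alpha>0$ with $\operatorname{eff}(\alpha)<9/\pi^2$.*

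*b) For the kernels $k_\varepsilon(y)=y^\varepsilon/(1+y^\varepsilon)$, we have $\operatorname{eff}(\alpha)\to9/\pi^2$ as $\varepsilon\downarrow0$, uniformly in $\alpha\in(0,\infty)$.*

The proof is in Appendix A. Part a) assumes neither monotonicity nor smoothness of the kernel. The next result, proved in Appendix B, locates the original plot.

**Theorem 2.** *For a ratio plot of degree two whose kernel is bounded, nonconstant, nondecreasing and concave, $\operatorname{eff}(\alpha)>3/4$ for all $\alpha$. For $k(y)=\tanh(y/2)$, moreover, $\operatorname{eff}(\alpha)\to3/4$ as $\alpha\to0$ and as $\alpha\to\infty$. Hence the guarantee of (1) is exactly $3/4$.*

In the worst case, asymptotic confidence intervals for $\alpha$ based on (1) are thus wider than Hill's by the factor $2/\sqrt3\approx1.155$. Another kernel can bring this factor arbitrarily close to $\pi/3\approx1.047$, but no lower. For comparison, (1) has $\operatorname{eff}(1)\approx0.82$.

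**Remark 3.** The kernels $k_\varepsilon$ keep the characterizing property of (1), by a standard argument. Let $F$ be continuous with support $[x_m,\infty)$, where $x_m>0$, and suppose that $t_{k_\varepsilon}\equiv c$. Conditioning on the minimum gives $\mathbb E[k_\varepsilon(\log(X_1/u))\mid X_1>u]=c$ for $F$-almost all $u$, and by continuity for all $u\ge x_m$. With $\bar F=1-F$, this reads
$$\int_0^\infty\bar F(ue^y)\,k_\varepsilon'(y)\,dy=c\,\bar F(u).$$
By Lau and Rao (1982), a positive continuous solution of $G(x)=\int_0^\infty G(x+y)\,\mu(dy)$ on a half-line, with $\mu$ a nonlattice measure, is an exponential function. Hence $F$ is a Pareto distribution.

## 3 The principle of averaging over scales

Write $L^2$ for the real space $L^2((0,\infty),e^{-x}dx)$, and $L_0^2$ for its subspace of functions with mean zero. Put
$$S=Y_1+\dots+Y_d,\qquad W=Y/S,\qquad T_\varphi=\varphi(Y_1)+\dots+\varphi(Y_d).$$
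Then $S$ has a gamma distribution, $W$ is uniform on the simplex, and the two are independent.

For anchored plots, let $A$ be the identity on $L^2$. For ratio plots, let
$$Af(x)=\mathbb E f(x+Y_1/m)=me^{mx}\int_x^\infty f(y)e^{-my}\,dy.$$
This operator is bounded, because $\|f(\cdot+c)\|\le e^{c/2}\|f\|$. It is injective, because $f=Af-(Af)'/m$.

A symmetric square integrable function $K$ of $Y$ defines a $U$-statistic kernel $h=h(Y_1,\dots,Y_m)$. For anchored plots $h=K$, and for ratio plots $K$ is applied to the excesses over the minimum. Its influence function $\Pi K\in L_0^2$ is
$$\Pi K(x)=m\big(\mathbb E[h\mid Y_1=x]-\mathbb Eh\big).$$
For $f\in L^2$,
$$\langle\Pi K,f\rangle=\operatorname{Cov}\Big(h,\sum_{i=1}^m f(Y_i)\Big)=\operatorname{Cov}(K,T_{Af}).\tag{3}$$
For ratio plots, the last step integrates out the minimum. The minimum is distributed as $Y_1/m$ and is independent of the excesses, which form a standard exponential sample of size $d$.

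By (3), $\Pi$ is a bounded operator. For $K=k(Y/\alpha)$, Hoeffding's theorem gives $\sigma(\alpha)=\|\Pi K\|$, and differentiating the density of $Y/\alpha$ gives $-\alpha\theta'(\alpha)=\operatorname{Cov}(K,S)$. Therefore
$$\operatorname{eff}(\alpha)=\frac{\operatorname{Cov}(K,S)^2}{\|\Pi K\|^2}=\frac{\langle\Pi K,x-1\rangle^2}{\|\Pi K\|^2}\le1.\tag{4}$$
For ratio plots of degree two, lack of memory yields
$$\Pi K(x)=2\int_0^x\big(k(y/\alpha)-\theta(\alpha)\big)e^{y-x}\,dy.\tag{5}$$

Since $A$ is injective, (3) shows that the functions $\Pi K$ with $K$ bounded are dense in $L_0^2$. At one prescribed $\alpha$, the efficiency can therefore be arbitrarily close to $1$. The loss in Theorem 1 comes from using the same kernel for all $\alpha$.

To quantify this loss, define
$$\mathcal N=\{f\in L_0^2:\ \mathbb E[T_{Af}\mid W]\text{ is a.s. constant}\},\qquad \ell(f)=\operatorname{Cov}(\log S,T_{Af}),$$
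$$V=\sup\{\ell(f)^2:\ f\in\mathcal N,\ \|f\|\le1\}.\tag{6}$$
As $\log Y_1-\log S$ is a function of $W$, we also have
$$\ell(f)=\operatorname{Cov}\big(\log Y_1,Af(Y_1)\big),\qquad f\in\mathcal N.\tag{7}$$

**Proposition 4.** *For either type of plot and every degree, the supremum of the guarantee over all bounded kernels is $1/V$.*

The proof is in Appendix A. Its idea is simplest for $d=1$. If $k$ has limits at $0$ and $\infty$, then Frullani's integral gives
$$\int_0^\infty\big(k(y/\alpha)-k(1/\alpha)\big)\frac{d\alpha}{\alpha}=\big(k(\infty)-k(0+)\big)\log y.$$
Averaging over scales thus turns the kernel into a multiple of the logarithm. By the triangle inequality, this cannot lower the guarantee. The same idea of averaging over a group underlies the Hunt–Stein theorem (Lehmann and Romano, 2005, Ch. 8).

**Example 5.** If $d=1$, then $\mathcal N=L_0^2$ and $V=\|\Pi\log Y_1\|^2$.

a) For anchored plots of degree one, $V=\operatorname{Var}(\log Y_1)=\pi^2/6$.

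b) For ratio plots of degree two, put $\lambda(y)=\log y+\gamma$, where $\gamma$ is Euler's constant. By (5),
$$V=\frac83\iint_{0<y<z}\lambda(y)\lambda(z)e^{y-2z}\,dy\,dz=\frac43\int_0^1\!\!\int_0^\infty\lambda(xs)\,\lambda\Big(\frac{1+x}{2}s\Big)se^{-s}\,ds\,dx,$$
where $y=xs$ and $z=(1+x)s/2$. Under the density $se^{-s}$, the first two moments of $\lambda(s)$ are $1$ and $\pi^2/6$. An integration by parts now gives
$$V=\frac43\left\{\frac{\pi^2}{6}+\int_0^1\Big[\log x+(1+\log x)\log\frac{1+x}{2}\Big]dx\right\}=\frac43\left\{\frac{\pi^2}{6}+\int_0^1\frac{\log x}{1+x}\,dx\right\}=\frac{\pi^2}{9}.$$

c) Let $d\ge2$. For $\varphi\in L^2$, put $\Psi(w)=\mathbb E\varphi(wS)$, $0<w<1$. Then
$$\mathbb E[T_\varphi\mid W]=\Psi(W_1)+\dots+\Psi(W_d).\tag{8}$$
Up to a constant factor, $w^d\Psi(w)$ is the Laplace transform of $y^{d-1}\varphi(y)$ at $1/w$. So $\Psi$ is smooth and determines $\varphi$.

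Suppose that $d\ge3$, $f\in\mathcal N$ and $\varphi=Af$. Then (8) is constant on the open simplex, which forces $\Psi'(w_1)=\Psi'(w_2)$ whenever $w_1+w_2<1$. Hence $\Psi$ is affine, and so are $\varphi$ and $f$. Thus $\mathcal N$ is spanned by $x-1$, and $V=\operatorname{Cov}(\log S,S)^2=1$.

For $d=2$, constancy of (8) only means that
$$\Psi(w)+\Psi(1-w)\ \text{ is constant},\tag{9}$$
and this equation has many solutions. The contrast is an infinitesimal form of a known one. Two ratios of three independent positive variables identify their laws up to scale under mild conditions (Kotlarski, 1967), whereas a single ratio does not.

## 4 Larger classes of plots

### 4.1 Other degrees and anchored plots

The case $d=2$ leads to the constant
$$\rho=\sqrt3\int_0^\infty\left(\int_0^{\pi/3}\frac{\cosh(\eta\tau)}{\cos(\eta/2)}\,d\eta\right)^2\frac{d\tau}{\cosh(\pi\tau)\cosh(\pi\tau/3)}.\tag{10}$$
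Numerical integration gives $\rho\approx1.0182$. The following result is proved in Appendix C.

**Theorem 6.** *Let $e^*$ be the supremum of the guarantee over all bounded kernels.*

*a) For anchored plots, $e^*=6/\pi^2$ if $m=1$, $e^*=1/\rho<1$ if $m=2$, and $e^*=1$ if $m\ge3$.*

*b) For ratio plots, $e^*=1$ if and only if $m\ge4$. For $m=3$,*
$$\frac{25}{36\rho-11}\le e^*\le\frac{7575}{7744}.$$

Boundedness alone therefore causes no loss in the supremum. The loss arises only when a bounded kernel also has low degree.

### 4.2 Unbounded kernels and bounded ranges of the tail index

One may suspect that Theorem 1 depends on infinitely remote values of $\alpha$, or that unbounded kernels would do much better. For ratio plots of degree two and $R>1$, put
$$e^*(R)=\sup_k\ \inf_{1/R\le\alpha\le R}\operatorname{eff}(\alpha).$$
Here $k$ runs through all measurable kernels with $\mathbb E\,k(Y_1/\alpha)^2<\infty$ on this range. Define
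$$G_p(w)=\frac{2w}{1+w}\cdot\frac{w^p-1}{p},\qquad V_p=\frac1{2\pi}\int_{-\pi}^{\pi}|G_p(1+e^{is})|^2\,ds,$$
where $(w^p-1)/p$ means $\log w$ if $p=0$.

**Theorem 7.** *As $R\to\infty$, $e^*(R)$ decreases to $\max_{|p|\le2/3}1/V_p<1$. The limit is the same if only bounded kernels are admitted.*

The proof is in Appendix D. Numerically, the maximum is about $0.919$ and lies near $p=-0.2$. It also bounds the guarantee of every unbounded kernel that is square integrable under all Pareto laws. These relaxations thus raise the limit $9/\pi^2$ by less than one percentage point.

## 5 Concluding remarks

To match the asymptotic precision of the Hill estimator, the plot (1) needs up to a third more exceedances. With the kernels $k_\varepsilon$, this surplus approaches $\pi^2/9-1\approx9.7\%$, and the plot still characterizes the Pareto law in the sense of Remark 3. No bounded function of the ratio of two observations does better in the worst case.

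The bounds concern a single fixed kernel. They do not cover kernels tuned to the data, and they say nothing about bias when the tail is only approximately Pareto. For ratio plots of degree three, Proposition 4 gives the exact constant in variational form, but we have only enclosed its value. We have also not shown that the nearly efficient plots of higher degree characterize the Pareto law.

## Appendix A: Proofs of Proposition 4 and Theorem 1

**Construction of kernels.** Let $b$ run through the bounded symmetric measurable functions on the simplex, and put $H=\log S+b(W)$. By (3), the orthogonal complement in $L_0^2$ of the linear space $\{\Pi b(W)\}$ is $\mathcal N$. Hence $\inf_b\|\Pi H\|$ is the norm of the projection of $\Pi\log S$ onto $\mathcal N$, which is $\sqrt V$. Moreover, $\operatorname{Cov}(H,S)=1$.

Fix $b$, let $\Lambda(x)=e^x/(1+e^x)$, and define
$$k(y)=\Lambda\big(\varepsilon\log s+\varepsilon b(y/s)\big),\qquad s=y_1+\dots+y_d.$$
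With $a=-\varepsilon\log\alpha$, we have $k(Y/\alpha)=\Lambda(a+\varepsilon H)$. Since $|(\log\Lambda')'|\le1$,
$$\left|\frac{\Lambda(a+\varepsilon H)-\Lambda(a)}{\varepsilon\Lambda'(a)}-H\right|=\left|\int_0^H\Big(\frac{\Lambda'(a+\varepsilon v)}{\Lambda'(a)}-1\Big)dv\right|\le|H|\big(e^{\varepsilon|H|}-1\big).$$
The right side does not depend on $\alpha$. It is square integrable for $\varepsilon\le1/4$ and tends to $0$ in mean square.

The ratio (4) is invariant under affine changes of $K$, and $\Pi$ is bounded. Therefore $\operatorname{eff}(\alpha)\to1/\|\Pi H\|^2$ uniformly in $\alpha$, and the supremum of the guarantee is at least $1/V$. Taking $d=1$ and $b=0$ and using Example 5b) proves Theorem 1b).

**Upper bound.** For $d\ge3$, the bound follows from (4) and Example 5c). Let $d\le2$, and let $k$ have guarantee $e_0>0$. Put
$$K_r=k(e^rY),\qquad g_r=\Pi K_r,\qquad\vartheta(r)=\mathbb EK_r.$$
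The derivatives $\vartheta'(r)=\mathbb E[K_r(S-d)]$ and $\vartheta''(r)=\mathbb E[K_r((S-d)^2-S)]$ are bounded. Since $\vartheta'$ has no zero, we may assume that it is positive, replacing $k$ by $-k$ if necessary. Then
$$\|g_r\|\le\vartheta'(r)/\sqrt{e_0}.\tag{11}$$
The function $\vartheta$ has finite limits $\vartheta_-<\vartheta_+$ at $-\infty$ and $+\infty$. Its derivative is integrable and Lipschitz, and so tends to $0$ at both ends. Thus $\|g_r\|\to0$ as $r\to\pm\infty$.

We first show that
$$\mathbb E[(K_r-\vartheta_\pm)Z]\to0\qquad(r\to\pm\infty)\tag{12}$$
for every integrable function $Z$ of $Y$. For $f(x)=e^{-ax}$ with $a\ge0$, $Af$ is a positive multiple of $f$. By (3) and the symmetry of $k$, (12) holds for $Z=e^{-aY_i}$. For $c\ge1$, a change of scale then gives
$$\mathbb E\big[(K_r-\vartheta_\pm)e^{-(c-1)S-caY_i}\big]=c^{-d}\,\mathbb E\big[(K_{r-\log c}-\vartheta_\pm)e^{-aY_i}\big]\to0.$$
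Because $d\le2$, this covers all functions $\exp(-\sum a_iY_i)$ with $a_i\ge0$. Their span is dense in $L^1$, by the uniqueness theorem for Laplace transforms. As $K_r$ is uniformly bounded, (12) follows.

Now let $f\in\mathcal N$ and $T=T_{Af}-\mathbb ET_{Af}$, so that $\mathbb E[T\mid W]=0$. With $q(r,w)=k(e^rw)$, (3) gives
$$\langle g_r,f\rangle=\mathbb E\big[T\{q(r+\log S,W)-q(r,W)\}\big].$$
By Fubini's theorem,
$$\int_{-R}^R\langle g_r,f\rangle\,dr=\mathbb E\left[T\int_0^{\log S}\{q(R+v,W)-q(-R+v,W)\}\,dv\right].\tag{13}$$
Let $\chi>0$ be the density of $\log S$, and define
$$\Phi(v,w)=\mathbb E\big[T(\mathbf 1\{0<v<\log S\}-\mathbf 1\{\log S<v<0\})\mid W=w\big],\qquad Z=\frac{\Phi(\log S,W)}{\chi(\log S)}.$$
Since $S$ and $W$ are independent, the right side of (13) equals $\mathbb E[(K_R-K_{-R})Z]$. Furthermore, $\mathbb E|Z|\le\mathbb E|T\log S|<\infty$ and $\mathbb EZ=\mathbb E[T\log S]=\ell(f)$. Letting $R\to\infty$ and using (11) and (12), we obtain
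$$(\vartheta_+-\vartheta_-)\,\ell(f)=\int_{\mathbb R}\langle g_r,f\rangle\,dr\le\|f\|\int_{\mathbb R}\|g_r\|\,dr\le\|f\|\,\frac{\vartheta_+-\vartheta_-}{\sqrt{e_0}}.\tag{14}$$
Hence $V\le1/e_0$, which proves Proposition 4.

**Proof of Theorem 1a).** Suppose that $\operatorname{eff}(\alpha)\ge9/\pi^2$ for all $\alpha$. Then $e_0=1/V$, and equality holds throughout (14) for $f=\Pi\log Y_1$. So some $g_r\neq0$ is a multiple of $f$. But $g_r$ is bounded, whereas (5) shows that $f(x)\to\infty$ as $x\to\infty$. This is a contradiction. ∎

## Appendix B: Proof of Theorem 2

First take $K=\min(Y_1,c)$ with $0<c<\infty$. Put $g_c=\Pi K$, $\psi_c=\operatorname{Cov}(K,Y_1)$ and $z=\mathbb EK=1-e^{-c}$. Then $\psi_c=z-ce^{-c}$, and (5) gives
$$\tfrac12g_c(x)=\min(x,c)-z-\min(1,e^{c-x})+(1+z)e^{-x}.$$
Integrating the square over $(0,c)$ and $(c,\infty)$ yields $\frac14\|g_c\|^2=\psi_c-z^2/2-z^3/6$. Since $\psi_c=z+(1-z)\log(1-z)$, it follows that
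$$\psi_c=\sum_{n\ge2}\frac{z^n}{n(n-1)},\qquad\frac14\|g_c\|^2=\sum_{n\ge4}\frac{z^n}{n(n-1)}.\tag{15}$$

Let $M,M'$ be iid integer-valued variables with $P(M>n)=1/n$ for $n\ge1$. By (15),
$$\psi_c^2=\mathbb Ez^{M+M'},\qquad\tfrac34\|g_c\|^2=\mathbb E[z^M\mid M\ge4].$$
For $n\ge3$, partial fractions give
$$P(M+M'>n)=\frac1{n-1}+\sum_{j=2}^{n-1}\frac1{j(j-1)(n-j)}=\frac2n+\frac2{n(n-1)}\sum_{j=1}^{n-2}\frac1j\le\frac3n,$$
with strict inequality for $n\ge5$. The right side is $P(M>n\mid M\ge4)$. As $z^n$ is strictly decreasing in $n$, we conclude that $\|g_c\|<2\psi_c/\sqrt3$.

If $k$ is bounded, nonconstant, nondecreasing and concave, then
$$k(y/\alpha)=k(0+)+\int\min(y,c)\,\nu(dc)$$
for a nonzero measure $\nu$ on $(0,\infty)$. For $K=k(Y_1/\alpha)$, Minkowski's inequality gives
$$\|\Pi K\|\le\int\|g_c\|\,\nu(dc)<\frac2{\sqrt3}\int\psi_c\,\nu(dc)=\frac2{\sqrt3}\operatorname{Cov}(K,Y_1).$$
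Thus $\operatorname{eff}(\alpha)>3/4$.

Now let $k(y)=\tanh(y/2)$. As $\alpha\to\infty$, $2\alpha k(Y_1/\alpha)\to Y_1$ in mean square. By (15) with $z\to1$, the ratio (4) for $K=Y_1$ is $3/4$. This is the classical efficiency of Gini's mean difference in exponential samples.

For $\alpha\to0$, use the equivalent kernel $\bar k=1-k$, which has a finite integral $I>0$. The probability densities $\bar k(y/\alpha)/(\alpha I)$ concentrate at $0$. By (5), $\Pi K/(2\alpha I)\to2e^{-x}-1$ pointwise and boundedly. This limit has squared norm $1/3$, and its inner product with $x-1$ is $-1/2$. Hence (4) again tends to $3/4$. ∎

## Appendix C: Proof of Theorem 6

By Proposition 4 and Example 5, only the two cases with $d=2$ remain.

Expand $\varphi\in L^2$ in Laguerre polynomials as $\varphi=\sum c_nL_n$. Then
$$\widehat\varphi(w):=\mathbb E\varphi(wY_1)=\sum_{n\ge0}c_n(1-w)^n,\qquad0<w<2.$$
The map $\varphi\mapsto\widehat\varphi$ is an isometry onto the Hardy space $\mathcal H$ of the disc $|w-1|<1$, taken with real coefficients and norm $(\sum c_n^2)^{1/2}$.

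For $\varphi\in L_0^2$, put $J(w)=\widehat\varphi(w)/(1-w)$. Then $J$ ranges over $\mathcal H$, and $\|J\|=\|\varphi\|$. Since $\langle L_n,\log\rangle=-1/n$ for $n\ge1$,
$$\operatorname{Cov}(\log Y_1,\varphi(Y_1))=-\int_0^1J(w)\,dw.\tag{16}$$
For $d=2$ we have $\Psi=(w\widehat\varphi)'$, and the constant in (9) must be $\mathbb ET_\varphi=0$. Integrating from $1/2$ shows that (9) is equivalent to $J(w)=J(1-w)$ on $(0,1)$. We call such a $J$ symmetric.

**Anchored plots of degree two.** By (6), (7) and (16),
$$V=\sup\left\{\Big(\int_0^1J\Big)^2:\ J\in\mathcal H\text{ symmetric},\ \|J\|\le1\right\}.\tag{17}$$
Parametrize $(0,1)$ by $w(\eta)=\frac12+\frac{\sqrt3}2\tan\frac\eta2$, $|\eta|<\pi/3$. Then
$$1-w(\eta)=w(-\eta)=\frac{\cos(\eta/2+\pi/3)}{\cos(\eta/2)},\qquad w'(\eta)=\frac{\sqrt3}{4\cos^2(\eta/2)}.$$
Let $Q_\eta\in\mathcal H$ represent the functional $J\mapsto\sqrt{w'(\eta)}\,J(w(\eta))$, and put $\omega(\tau)=2e^{\pi\tau/3}\cosh\pi\tau$. Using $\int_{\mathbb R}e^{s\tau}/\cosh(\pi\tau)\,d\tau=1/\cos(s/2)$ for $|s|<\pi$, we find
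$$\langle Q_\eta,Q_\xi\rangle=\frac{\sqrt{w'(\eta)w'(\xi)}}{1-(1-w(\eta))(1-w(\xi))}=\frac1{2\cos\big(\frac{\eta+\xi}2-\frac\pi6\big)}=\int_{\mathbb R}\frac{e^{(\eta+\xi)\tau}}{\omega(\tau)}\,d\tau.$$

The $Q_\eta$ span a dense subspace of $\mathcal H$, by the identity theorem. The functions $e^{\eta\tau}/\omega(\tau)$ span a dense subspace of $L^2(\mathbb R,\omega\,d\tau)$, by uniqueness of the two-sided Laplace transform. Hence $Q_\eta\mapsto e^{\eta\tau}/\omega(\tau)$ extends to a unitary map. The image $a$ of $J$ satisfies
$$\sqrt{w'(\eta)}\,J(w(\eta))=\int_{\mathbb R}a(\tau)e^{\eta\tau}\,d\tau.$$
So $J$ is symmetric if and only if $a$ is even. In that case,
$$\|J\|^2=\int_{\mathbb R}2a(\tau)^2\cosh(\pi\tau)\cosh(\pi\tau/3)\,d\tau,$$
$$\int_0^1J=3^{1/4}\int_{\mathbb R}a(\tau)\int_0^{\pi/3}\frac{\cosh(\eta\tau)}{\cos(\eta/2)}\,d\eta\,d\tau.$$
The interchange of integrals is allowed because the inner integral is $O(e^{\pi|\tau|/3})$. The Cauchy–Schwarz inequality now gives $V\le\rho$. Equality holds for an even $a$, so $V=\rho$.

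Let $J_0\ne0$ be symmetric with $J_0(1)=0$, so that $J_0$ is orthogonal to the constants. Applying (17) to $c+J_0$ and optimizing over $c$ gives
$$\Big(\int_0^1J_0\Big)^2\le(\rho-1)\|J_0\|^2.\tag{18}$$
For $J_0=v$, where $v(w)=w(1-w)$, this shows that $\rho\ge1+1/72$.

**Ratio plots of degree three.** Let $f\in\mathcal N$, and let $\varphi$ be $Af$ minus its mean. Then $\varphi'\in L^2$, the function $J$ belonging to $\varphi$ is symmetric, and $f-\varphi+\varphi'/3$ is constant.

Put $c=\varphi(0)$ and $D=\widehat{\varphi'}$. Integration by parts gives $\widehat\varphi=c+wD$. Since $D\in\mathcal H$, we have $D(w)=O(w^{-1/2})$ as $w\downarrow0$. So $J(0+)=c$, and $J(1)=c$ by symmetry. The function
$$w(D+c)=(1-w)(J-c)$$
therefore has a zero of order at least two at $1$. Write $D+c=(1-w)^2P$ with $P\in\mathcal H$. As $f$ has mean zero, we obtain
$$J=c+vP,\qquad\widehat f=c(1-w)+(w-\tfrac13)(1-w)^2P.$$
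On the circle $|w-1|=1$ we have $|w-\frac13|^2=\frac23|v|^2+\frac19$. Consequently,
$$\|f\|^2=c^2+B,\qquad B=\tfrac23\|vP\|^2+\tfrac19\|P\|^2,\qquad-\ell(f)=c+\int_0^1vP.$$
If $P=0$, then $\ell(f)^2=\|f\|^2$. Otherwise, by the Cauchy–Schwarz inequality,
$$\frac{\ell(f)^2}{\|f\|^2}\le1+\frac1B\Big(\int_0^1vP\Big)^2.\tag{19}$$
Since $|v|\le2$ on the circle, $B\ge\frac{25}{36}\|vP\|^2$. Applying (18) to $J_0=vP$ gives $V\le1+\frac{36}{25}(\rho-1)$.

For the other bound, take $P=5+v$. For any $c$, let $\varphi$ be the polynomial with $J=c+vP$, and let $f$ be $\varphi-\varphi'/3$ minus its mean. Then $Af-\varphi$ is constant, so $f\in\mathcal N$. Here
$$\|P\|^2=27,\qquad\|vP\|^2=46,\qquad B=\frac{101}{3},\qquad\int_0^1vP=\frac{13}{15}.$$
The choice $c=15B/13$ gives equality in (19). Hence $V\ge1+169/7575=7744/7575$. ∎

## Appendix D: Proof of Theorem 7

We use the space $\mathcal H$ of Appendix C. Put $\Theta(\lambda)=\mathbb E\,k(\lambda Y_1)$ and $\psi(\lambda)=\lambda\Theta'(\lambda)$. If $k(RY_1)$ is square integrable, then $\Theta$ extends analytically to the disc $|z-R|<R$. By (5) and Fubini's theorem, the influence function $g$ at $\alpha=1/\lambda$ has the transform
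$$\widehat g(w)=\frac{2w}{1+w}\big(\Theta(\lambda w)-\Theta(\lambda)\big)=\psi(\lambda)(w-1)+\tfrac12\lambda\psi'(\lambda)(w-1)^2+\cdots.\tag{20}$$

For $\Theta(z)=(z^p-1)/p$ and $\lambda=1$, this function is $G_p$. Thus $\|G_p\|^2\ge1+p^2/4$, while $\|G_0\|^2=\pi^2/9<1+1/9$ by Example 5b). The infimum of $\|G_p\|^2$ over all real $p$ may therefore be taken over $|p|\le2/3$. There it equals $V_p$, which is continuous by bounded convergence. Denote the minimum by $V_*$. It exceeds $1$, because $G_p(0+)=0$ excludes $G_p=w-1$.

**Lower bound.** Let $p$ be a minimizer, and truncate the kernel $(y^p-1)/p$ at $\pm n$. By (5) and Minkowski's inequality,
$$\|g\|\le2\sqrt3\int_0^\infty|k(y/\alpha)|e^{-y/2}\,dy$$
for every kernel for which the right side is finite. Apply this to the truncation error. Since $p>-1$, the transformed influence functions converge in $\mathcal H$ to $\Gamma(1+p)\alpha^{-p}G_p$, uniformly for $\alpha\in[1/R,R]$. Hence bounded kernels already give $e^*(R)\ge1/V_*$.

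**Upper bound.** Clearly $e^*(R)$ is nonincreasing. Let $0<e_0<\lim_Re^*(R)$ and $C=e_0^{-1/2}$. For each $n$ there is a kernel which, after an affine normalization, satisfies $\Theta(1)=0$, $\psi(1)=1$ and
$$\left\|\frac{2w}{1+w}\big(\Theta(\lambda w)-\Theta(\lambda)\big)\right\|\le C\psi(\lambda)\tag{21}$$
for $\lambda\in[1/n,n]$.

By (20), inequality (21) implies $|\lambda\psi'(\lambda)|\le2C\psi(\lambda)$. Hence $\psi>0$ and $|\log\psi(\lambda)|\le2C|\log\lambda|$. This bounds $\psi(\lambda)$ and $\Theta(\lambda)$ independently of the kernel. By (21), $\Theta$ is then bounded on each compact subset of the disc $|z-\lambda|<\lambda$, again independently of the kernel. These discs exhaust the half-plane $\operatorname{Re}z>0$.

Let $\mathcal C$ be the set of analytic functions on this half-plane that are real on $(0,\infty)$, are normalized as above, and satisfy (21) for all $\lambda>0$. This set is convex. By Montel's theorem and lower semicontinuity of the norm, it is nonempty and compact under locally uniform convergence. The maps
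$$U_a\Theta(z)=\frac{\Theta(az)-\Theta(a)}{\psi(a)},\qquad a>0,$$
are continuous from $\mathcal C$ to $\mathcal C$ and satisfy $U_aU_b=U_{ab}$.

By the Schauder–Tychonoff theorem, $U_a$ has a fixed point for each $a=\exp(2^{-j})$, $j\ge1$. The sets of fixed points are compact and decrease with $j$, so they have a common element $\Theta$. It satisfies $\psi(a\lambda)=\psi(a)\psi(\lambda)$ for a dense set of $a$. Hence $\psi(\lambda)=\lambda^p$ and $\Theta(z)=(z^p-1)/p$ for some real $p$. Now (21) at $\lambda=1$ gives $V_*\le\|G_p\|^2\le1/e_0$, so $\lim_Re^*(R)\le1/V_*$. ∎
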